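\documentclass[11pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\title{Prony's method on the sphere\\ up to the limit of local stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Prony's method recovers a finitely supported measure from its moments up to degree $N$ if the support admits polynomial interpolation in degree about $N/2$.
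On the two-dimensional sphere and torus, we replace this hypothesis by stable interpolation of values and gradients in degree $(1-\varepsilon)N$.
Apart from the margin $\varepsilon$, this is necessary for any stable method.
A deterministic polynomial time algorithm then finds every such measure, as a member of a list.
The length of the list, the admissible noise level, and the error amplification depend on $\varepsilon$ and the condition number only, and not on the degree or the number of atoms.
The number of atoms may approach one third of the number of moments, which is optimal.
On the torus we show that a list cannot be avoided and that the result fails in dimension three.
\end{abstract}

\section{Introduction}

In one variable, Prony's method \cite{Pr} computes the $2M$ unknowns of a Dirac ensemble $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ from the equally many numbers
\begin{equation*}
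 \int x^k\,\dd\mu(x),\qquad k=0,\dots,2M-1.
\end{equation*}
No moment is wasted, and for parameters on the circle a variant of the method is stable down to the critical separation \cite{Mo}.

The multivariate theory does not have this property.
Kunis, M\"oller, and von der Ohe \cite{KMO} proved that the method succeeds on the torus and on the sphere as soon as the parameters $x_j$ satisfy an interpolation condition, see also \cite{KPRO,KMPO}.
They left the computation of the parameters and the effect of noise open.
If moments up to degree $N$ are given, their condition has to hold in degree about $N/2$, since the moment matrix is formed from products of two polynomials.
On the two-dimensional sphere, this limits $M$ to about a quarter of the number of moments, whereas counting unknowns allows a third.
The same limit applies to subspace methods based on that matrix, for which \cite{FL} gives a recent stability analysis.
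For the closely related decomposition of ternary forms, the Koszul flattenings of \cite{OO} change it only in lower order terms.
The guarantees for total variation minimization \cite{CF,BDF} ask for a separation of several wavelengths, and the annihilating filter of \cite{DL} uses about $M^2$ samples.
Up to the counting bound, generic decompositions are known to be unique \cite{AH,COV}.
These results provide no algorithm, however, and uniqueness for a given support may depend on the coefficients \cite{AC}.

The weakest condition one can hope for is that the \emph{linearized} problem is well conditioned.
This means that values and gradients at the parameters can be interpolated by polynomials of moderate size $\kappa$.
The present paper shows that this local condition governs the global problem in dimension two.
Suppose that it holds in degree $(1-\varepsilon)N$, and let $K=\kappa^{C(\varepsilon)}\le N$.
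From the moments up to degree $N$ and at any noise level $\eta\le\e^{-K}$, we compute at most $\e^K$ measures, each in polynomial time, and one of them agrees with $\mu$ up to $K\eta$, see Theorem~\ref{thm:main}.
Nothing is assumed to be random, generic, or positive, and the parameters may fill the whole sphere.
As a consequence, at most $\e^K$ such measures share their moments, however large $M$ is, and two of them coincide as soon as they agree on one cap of radius $K/N$.

The algorithm guesses the few parameters in one small cap and then enlarges the region in which all parameters are known.
A Chebyshev polynomial that is huge on this region and bounded outside of it isolates a very thin annulus at its boundary.
Locally the annulus is almost a line, and on a line, Hermite interpolation in degree $n$ implies ordinary interpolation in degree $n/2$.
Hence the condition of \cite{KMO} holds on the annulus, even though it may fail in the bulk.
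The picture of a seed that starts a wave of successful decoding is taken from spatially coupled codes and compressed sensing \cite{KRU,KMSSZ,DJM}.
There the measurements are designed for this purpose, while ours are prescribed.
We also use Chebyshev windows as in \cite{Do} and a regularized form of the MUSIC test \cite{Sc}.
The last part of the paper shows in which respects the result is sharp.

\section{Preliminaries}

In the following, $X$ is either the sphere $\S^2\subset\R^3$ or the torus $\T^2\subset\C^2=\R^4$, and $\sigma$ is its invariant probability measure.
We write $\Pi_k$ for the real polynomials of degree at most $k$ on $\S^2$, or for the real trigonometric polynomials with frequencies in $\{-k,\dots,k\}^2$, respectively.
The dimension $D_k$ of $\Pi_k$ is $(k+1)^2$ or $(2k+1)^2$.
In both cases $\Pi_k\Pi_l\subset\Pi_{k+l}$, and $\Pi_1$ contains all affine functions, in particular $x\mapsto|x-y|^2\in[0,8]$ for $y\in X$.

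We fix $0<\varepsilon<1/3$, let $N$ be the degree of the given moments, and set
\begin{equation*}
 n:=\lfloor(1-\varepsilon)N\rfloor,\qquad m:=\lfloor\varepsilon N/100\rfloor .
\end{equation*}
Positive constants $c,C$ and implied constants depend on $\varepsilon$ only, and $N$ is large in terms of $\varepsilon$.
Lengths are measured in units of $1/N$.
Thus $\rho(x,y):=N|x-y|$, the ball $U(y,r)$ consists of all $x\in X$ with $\rho(x,y)\le r$, and $\nabla$ is the tangential gradient divided by $N$.
A \emph{double zero} of $p$ is a point at which $p$ and $\nabla p$ vanish.
On $\Pi_N$ we use the Hilbert space norm $\|p\|:=N\|p\|_{L^2(\sigma)}$.
The reproducing kernel of $\Pi_N$ in $L^2(\sigma)$ is bounded by $D_N\le9N^2$, so $\|p\|_\infty\le3\|p\|$.
Bernstein's inequality gives
\begin{equation}\label{eq:bernstein}
 |\nabla p(x)|\le C\|p\|_\infty,\qquad
 |p(x)-p(y)|+|\nabla p(x)-\nabla p(y)|\le C\rho(x,y)\|p\|_\infty
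\end{equation}
for $p\in\Pi_N$, and $|p(x)|\le C\rho(x,y)^2\|p\|_\infty$ if $y$ is a double zero of $p$.

\begin{definition}\label{def:regular}
Let $\kappa\ge2$.
A set $\Omega=\{x_1,\dots,x_M\}\subset X$ is \emph{$\kappa$-regular} if for every $j$, every $a\in[-1,1]$, and every tangent vector $v$ at $x_j$ with $|v|\le1$ there is a \emph{fundamental polynomial} $p\in\Pi_n$ with
\begin{equation*}
 p(x_j)=a,\qquad\nabla p(x_j)=v,\qquad\|p\|_\infty\le\kappa,
\end{equation*}
and with double zeros at all other points of $\Omega$.
The signed measure $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ is \emph{$\kappa$-regular} if in addition $1/\kappa\le|\hat f_j|\le1$ for all $j$.
\end{definition}

The data are perturbed moments, that is, a linear functional $\Lambda$ on $\Pi_N$.
We say that $\mu$ \emph{fits $\Lambda$ up to $\eta$} if
\begin{equation}\label{eq:noise}
 \Bigl|\Lambda(p)-\int p\,\dd\mu\Bigr|\le\eta N^2\|p\|_{L^1(\sigma)}\qquad\text{for all }p\in\Pi_N.
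\end{equation}
This holds if the projection of $N^{-2}\mu$ onto $\Pi_N$, in which a unit atom appears as a peak of height between $1$ and $9$, is observed with a pointwise error of at most $\eta$.
Running times count real arithmetic operations, square roots, and comparisons.

\begin{remark}\label{rem:necessary}
Without the margin $\varepsilon$, regularity of $\Omega$ is necessary for stable reconstruction.
The derivative of the moments with respect to coefficients and parameters maps $(\dot f_j,\dot x_j)_j$ to the functional
$p\mapsto\sum_j\dot f_jp(x_j)+\hat f_j\langle\nabla p(x_j),N\dot x_j\rangle$.
Suppose that $0<|\hat f_j|\le1$ and that all ensembles with $M$ atoms close to $\mu$ can be reconstructed with error at most $\kappa\eta$.
Then $|\dot f_j|+N|\dot x_j|$ is at most $\kappa$ times the norm of this functional in the sense of \eqref{eq:noise}.
By the Hahn--Banach theorem, there are fundamental polynomials in $\Pi_N$ with $\|p\|_\infty\le9N^2\|p\|_{L^1(\sigma)}\le9\kappa$.
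Thus $\kappa$ is a local condition number, compare \cite{BV}.
\end{remark}

For localization we use the Jackson kernels
\begin{equation*}
 \Phi_{s,y}(x):=\Bigl(\frac{\sin s\vartheta}{s\sin\vartheta}\Bigr)^4,\qquad\vartheta=\arcsin\frac{|x-y|}{3},\qquad s\in\mathbb N.
\end{equation*}
They belong to $\Pi_{2s}$, have value one and gradient zero at $y$, are at least $1/2$ on $U(y,N/s)$, and satisfy
$0\le\Phi_{s,y}(x)\le\min\{1,(3N/(s\rho(x,y)))^4\}$.

\begin{lemma}\label{lem:basic}
Let $\Omega$ be $\kappa$-regular.
\begin{enumerate}
\item[(i)] We have $\rho(x_j,x_l)\ge c/\kappa$ for $j\ne l$.
Hence a ball of radius $r\ge1$ contains at most $C\kappa^2r^2$ points of $\Omega$.
\item[(ii)] Let $J\subset\{1,\dots,M\}$ and let $y_l\in X$ satisfy $\rho(y_l,x_l)\le c\kappa^{-3}$ for $l\in J$.
For each $j\in J$ there is $G\in\Pi_{n+4m}$ with $G(y_j)=1$, $\|G\|\le C\kappa^3$, and double zeros at all $y_l$, $l\in J\setminus\{j\}$.
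\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from \eqref{eq:bernstein} applied to a fundamental polynomial with $a=1$.
It implies $\sum_j\Phi_{m,x_j}\le C\kappa^2$.
Multiply fundamental polynomials at $x_j$ by $\Phi_{m,x_j}$ and sum over $j$.
This interpolates arbitrary values and gradients of size at most one on $\Omega$ by an element of $\Pi_{n+2m}$ of supremum norm at most $C\kappa^3$.

If such data are given at the points $y_l$, we move them to the points $x_l$, projecting the gradients onto the tangent planes, and interpolate there.
By \eqref{eq:bernstein}, the residual at the points $y_l$ is at most $C\kappa^3\max_l\rho(y_l,x_l)\le1/2$.
Iteration gives an exact interpolant of supremum norm at most $C\kappa^3$.
Finally, multiplication by $\Phi_{m,y_j}$ yields (ii), since $\|\Phi_{m,y_j}\|\le C$.
\end{proof}

\section{Main results}

We first show that the points of a regular set in a thin annulus can be interpolated in half the degree.
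The second subsection uses this to enlarge a region in which the parameters are known, and the third one contains the reconstruction theorem.
The fourth subsection is devoted to sharpness.

In the first three subsections, $\mu$ is $\kappa$-regular and fits $\Lambda$ up to $\eta$.
We set $R:=\kappa^{C_0}$ with a sufficiently large multiple $C_0=C_0(\varepsilon)$ of $100$, so that $R$ is large in terms of $\varepsilon$, and we work with
\begin{equation}\label{eq:scales}
 \kappa\le R^{0.01},\qquad h:=R^{0.1},\qquad\delta:=R^{-10},\qquad N\ge R^2,\qquad\eta\le\e^{-R}.
\end{equation}

\subsection{Interpolation on thin annuli}

For a differentiable function $g$ on $\R$, let $g[t,t']$ be its divided difference, with $g[t,t]=g'(t)$.

\begin{lemma}\label{lem:line}
Let $t_1,\dots,t_r\in\R$, $0<a\le1$, and $c\le b\le1$.
Suppose that for every $j$ there is a real valued finite sum $g_j$ of exponentials $\e^{\ii\omega t}$, $|\omega|\le a$, such that $\|g_j\|_\infty\le A$ and
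\begin{equation*}
 \bigl|g_j[t_k,t_l]-\delta_{jk}\delta_{jl}\bigr|\le\frac1{2r^2},\qquad k,l=1,\dots,r.
\end{equation*}
Then for every $j$ there is a real function $u$ with spectrum in $[-\frac a2-b,\frac a2+b]$ such that $u(t_k)=\delta_{jk}$ for all $k$ and $\|u\|_\infty\le CrA$.
\end{lemma}
\begin{proof}
Let $\mathcal B$ be the set of real functions with this spectrum that are bounded by one.
For $\lambda\in\R^r$ let $s(\lambda):=\sup_{u\in\mathcal B}\sum_k\lambda_ku(t_k)$.
This is the support function of the convex set $\{(u(t_k))_k:u\in\mathcal B\}$, so it suffices to show $s(\lambda)\ge\|\lambda\|_\infty/(CrA)$.

Assume $\|\lambda\|_\infty=|\lambda_j|=1$ and let
\begin{equation*}
 F(t,t'):=g_j[t,t']=\int_0^1g_j'\bigl(\theta t+(1-\theta)t'\bigr)\,\dd\theta .
\end{equation*}
Then $|F|\le A$ by Bernstein's inequality, and $\sum_{k,l}\lambda_k\lambda_lF(t_k,t_l)\ge1/2$ by assumption.
The function $F$ is a superposition of exponentials with frequencies $(\theta\omega,(1-\theta)\omega)$, and one of these two components has modulus at most $a/2$.

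Take a de la Vall\'ee Poussin kernel whose Fourier transform equals one on $[-\frac a2,\frac a2]$ and vanishes outside $[-\frac a2-b,\frac a2+b]$.
Its $L^1$ norm is at most $C$.
If $V_1$ and $V_2$ denote convolution with this kernel in $t$ and in $t'$, then $(I-V_2)(I-V_1)F=0$, that is,
\begin{equation*}
 F=V_1F+V_2(F-V_1F).
\end{equation*}
The first term belongs to $CA\mathcal B$ as a function of $t$, and the second one as a function of $t'$.
Therefore $1/2\le CA\|\lambda\|_1s(\lambda)\le CrA\,s(\lambda)$.
\end{proof}

\begin{lemma}\label{lem:annulus}
Let $o\in X$, $R^2/4\le\tau\le R^2$, $n_1:=\lfloor n/2\rfloor+16m$, and
\begin{equation*}
 S:=\{x\in\Omega:|\rho(x,o)^2-\tau|\le2h\}.
\end{equation*}
For every $x\in S$ there is $L_x\in\Pi_{n_1}$ with $L_x(x)=1$, $L_x=0$ on $S\setminus\{x\}$, and $\|L_x\|_\infty\le R$.
\end{lemma}
\begin{proof}
Fix $x\in S$ and let $z_1=x,z_2,\dots,z_r$ be the points of $S\cap U(x,h)$.
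Lemma~\ref{lem:basic} gives $r\le CR^{0.22}$ and $|S|\le CR^{2.02}$.

\emph{Step 1: Reduction to a line.}
In normal coordinates at $x$, scaled by $N$, the function $\rho(\cdot,o)^2$ has a gradient of length at least $R/3$ at $x$ and bounded second derivatives.
Let $\gamma$ be the geodesic through $x$ orthogonal to this gradient.
By Taylor's formula, each $z_k$ has $\rho$-distance at most $C(h+h^2)/R\le CR^{-0.8}$ from $\gamma$.

We parametrize $\gamma$ with $\gamma(0)=x$ such that two properties hold.
First, $p\circ\gamma$ has frequencies in $[-n/N,n/N]$ for $p\in\Pi_n$.
Second, there is a function $w\colon X\to\C$ with $|w|\le1$, $w(\gamma(t))=\e^{\ii t/N}$, and $\operatorname{Re}w^k,\operatorname{Im}w^k\in\Pi_k$ for all $k\ge0$.
On the sphere, $t/N$ is the arc length and $w$ is the orthogonal projection onto the plane of $\gamma$.
On the torus, in angles $\theta$ centered at $x$, we take $\gamma(t)=tv/N$ with $|v_1|+|v_2|=1$ and $w=\e^{\ii(\pm\theta_1\pm\theta_2)}$ with the signs of $v_1,v_2$.

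Choose $t_k=O(h)$ with $\rho(z_k,\gamma(t_k))\le CR^{-0.8}$.
By Lemma~\ref{lem:basic}, we have $|t_k-t_l|\ge c/\kappa$ for $k\ne l$.

\emph{Step 2: Halving the degree.}
Restrict to $\gamma$ a fundamental polynomial with value zero and a suitable gradient at $z_j$, multiplied by two.
By \eqref{eq:bernstein} we obtain $g_j$ with $\|g_j\|_\infty\le2\kappa$,
\begin{equation*}
 g_j(t_k)=O(\kappa R^{-0.8}),\qquad g_j'(t_k)=\delta_{jk}+O(\kappa R^{-0.8}).
\end{equation*}
Hence $g_j[t_k,t_l]=\delta_{jk}\delta_{jl}+O(R^{-0.78})$, while $r^2=O(R^{0.44})$.
Lemma~\ref{lem:line} with $a=n/N$ and $b=m/N$ provides $u$ with $u(t_k)=\delta_{1k}$ and $\|u\|_\infty\le CR^{0.23}$.

\emph{Step 3: Return to $X$.}
The function $\psi(s)=(\sin(s/2)/(s/2))^2$ has spectrum in $[-1,1]$, and its translates by $2\pi\Z$ sum to one.
By Poisson summation, Levitan's periodization
\begin{equation*}
 \tilde u(t):=\sum_{k\in\Z}u(t+2\pi Nk)\,\psi(t/N+2\pi k)
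\end{equation*}
has the form $\operatorname{Re}\sum_{0\le k\le n/2+m+1}a_k\e^{\ii kt/N}$.
Moreover $\|\tilde u\|_\infty\le\|u\|_\infty$ and $|\tilde u(t)-u(t)|\le\|u\|_\infty(t/N)^2$.
Set
\begin{equation*}
 P_x:=\Phi_{m,x}^7\cdot\operatorname{Re}\sum_ka_kw^k\in\Pi_{n_1}.
\end{equation*}
The second factor is bounded by $CR^{0.23}$ by the maximum principle.
Thus \eqref{eq:bernstein} gives $P_x(z_k)=\delta_{1k}+O(R^{-0.57})$, and $|P_x|\le CR^{0.23}h^{-28}$ outside $U(x,h)$.
Altogether,
\begin{equation*}
 \sum_{z\in S}|P_x(z)-\delta_{xz}|\le CR^{0.22-0.57}+CR^{2.02+0.23-2.8}\le\tfrac12 .
\end{equation*}
So the matrix $(P_x(z))_{x,z\in S}$ has an inverse with absolute row sums at most two.
Its rows give the $L_x$ as linear combinations of the $P_z$.
\end{proof}

\subsection{Enlarging the known region}

A \emph{partial solution} is a family $Y=(y_j)_{j\in J}$ in $X$ with $J\subset\{1,\dots,M\}$ and $\rho(y_j,x_j)\le\delta$.
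It \emph{covers} a subset of $X$ if $j\in J$ for every $x_j$ in this subset.
The algorithm only uses the points $y_j$, and the labels serve the analysis.

For a center $o\in X$ we define the window $B:=\Phi_{\lfloor N/(3R)\rfloor,o}\in\Pi_m$.
It satisfies $B\ge1/2$ on $U(o,3R)$ and $B\le C(1+\rho(\cdot,o)/R)^{-4}$.
By Lemma~\ref{lem:basic}(i),
\begin{equation}\label{eq:window}
 \sum_{l=1}^M\bigl(R+\rho(x_l,o)\bigr)B(x_l)\le C\kappa^2R^3,\qquad
 N^2\int\bigl(R+\rho(\cdot,o)\bigr)B\,\dd\sigma\le CR^3 .
\end{equation}
The next lemma applies Prony's method to a single atom, after the other known atoms have been suppressed to second order.

\begin{lemma}\label{lem:single}
Let $(y_l)_{l\in J}$ satisfy $d_l:=\rho(y_l,x_l)\le3\delta$, and let $j\in J$ with $x_j\in U(o,2R)$.
For $W\in\Pi_m$ put
\begin{equation*}
 E:=\eta\|W\|_\infty+\max_{l\notin J}|W(x_l)|+\max_{l\in J}|W(x_l)|\,d_l^2,
\end{equation*}
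where an empty maximum is zero, and assume $R^4E\le|W(x_j)|\ne0$.
With $N^{O(1)}$ operations one can compute $y'\in X$ and $s_0\in\R$ such that
\begin{equation*}
 \rho(y',x_j)\le\frac{R^4E}{|W(x_j)|},\qquad
 \bigl|s_0-\hat f_j(WB)(x_j)\bigr|\le R^4E+R\,d_j|W(x_j)|.
\end{equation*}
\end{lemma}
\begin{proof}
Let $G$ be the polynomial of least norm with the interpolation properties in Lemma~\ref{lem:basic}(ii).
Compute the number $s_0:=\Lambda(WBG)$ and the vector $s_1:=\Lambda(N(\cdot-y_j)WBG)$.
We have $\|G\|_\infty\le C\kappa^3$, and $|G(x_l)|\le C\kappa^3d_l^2$ for $l\in J\setminus\{j\}$.
With $\alpha:=\hat f_j(WBG)(x_j)$, the estimates \eqref{eq:noise} and \eqref{eq:window} give
\begin{equation*}
 s_0=\alpha+O(\kappa^5R^3E),\qquad s_1=\alpha N(x_j-y_j)+O(\kappa^5R^3E).
\end{equation*}
Since $G(x_j)=1+O(\kappa^3d_j)$, the claim on $s_0$ follows, and $|\alpha|\ge|W(x_j)|/(4\kappa)$.
Consequently $s_1/s_0=N(x_j-y_j)+O(\kappa^6R^3E/|W(x_j)|)$.
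We let $y'$ be the point of $X$ nearest to $y_j+s_1/(Ns_0)$.
\end{proof}

Let $T_s$ be the Chebyshev polynomial of degree $s\le m$, let $0<\tau\le2R^2$, and set
\begin{equation*}
 W_{s,\tau}(x):=T_s\Bigl(1+\frac{\tau-\rho(x,o)^2}{5N^2}\Bigr)\in\Pi_s .
\end{equation*}
We have $|W_{s,\tau}(x)|\le1$ if $\rho(x,o)^2\ge\tau$.
Otherwise let $v=(\tau-\rho(x,o)^2)^{1/2}$.
Then $W_{s,\tau}(x)=\cosh(2s\operatorname{arsinh}(v/(\sqrt{10}N)))$, and therefore
\begin{equation}\label{eq:cheb}
 \tfrac12\e^{sv/(2N)}\le W_{s,\tau}(x)\le\e^{sv/N}\le\e^R.
\end{equation}
The square root in $v$ is decisive.
For $s\ge cN$ and $\tau\ge R^2/4$, the weight exceeds every fixed power of $R$ at a distance of order $h/R=R^{-0.9}$ from the boundary.
Since $T_s'/T_s\le s^2$ on $[1,\infty)$, we also have
\begin{equation}\label{eq:loglip}
 \bigl|\log\max\{1,W_{s,\tau}(x)\}-\log\max\{1,W_{s,\tau}(y)\}\bigr|\le R\rho(x,y)\qquad\text{if }\rho(x,y)\le1.
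\end{equation}

\begin{lemma}\label{lem:refine}
Let $R^2/4\le\tau\le R^2$, let $W:=W_{m,\tau}$, and let the partial solution $Y$ cover $U(o,\sqrt\tau)$.
With $N^{O(1)}$ operations one can compute, for all $j\in J$ with $W(y_j)\ge\delta^{-2}$, points $\tilde y_j\in X$ and numbers $\tilde f_j$ such that
\begin{equation*}
 \rho(\tilde y_j,x_j)+|\tilde f_j-\hat f_j|\le R^6/W(x_j).
\end{equation*}
\end{lemma}
\begin{proof}
Call these indices active.
Starting from $\tilde y_l=y_l$, $l\in J$, we perform the following sweep repeatedly.
For every active $j$, run the computation of Lemma~\ref{lem:single} on the current points.
If it returns a point within $2\delta$ of $y_j$, this point is the next $\tilde y_j$.
Otherwise the next $\tilde y_j$ is $y_j$.
Thus $d_l=\rho(\tilde y_l,x_l)\le3\delta$ at all times.

Let $\omega$ be the maximum of $W(x_j)d_j$ over all active $j$.
Inactive indices $l\in J$ satisfy $|W(x_l)|\le2\delta^{-2}$ by \eqref{eq:loglip} and $d_l\le\delta$.
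Moreover $|W(x_l)|\le1$ for $l\notin J$, and $\eta\|W\|_\infty\le1$.
Hence $E\le4+3\delta\omega$.

We claim that the next error of an active index is at most $b_j:=R^4(4+3\delta\omega)/W(x_j)$.
This is trivial if $b_j>1$.
If $b_j\le1$, the computed point has error at most $b_j$ by Lemma~\ref{lem:single}.
It can only be rejected if $b_j>\delta$, and in this case $y_j$ has error less than $b_j$.

Consequently a sweep replaces $\omega$ by at most $4R^4+\omega/2$.
Initially $\omega\le\e^R$, so after $\lceil2R\rceil$ sweeps we have $\omega\le9R^4$ and $E\le5$.
Apply Lemma~\ref{lem:single} once more and set $\tilde f_j:=s_0/(WB)(\tilde y_j)$.
Together with \eqref{eq:loglip}, this gives $|\tilde f_j-\hat f_j|\le CR^4/W(x_j)+CRd_j\le CR^5/W(x_j)$.
\end{proof}

The known atoms are now accurate enough to be subtracted.
What remains is examined with a less steep weight.

\begin{lemma}\label{lem:step}
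Let $R^2/4\le\tau\le R^2$.
With $N^{O(1)}$ operations, a partial solution that covers $U(o,\sqrt\tau)$ can be extended to one that covers $U(o,\sqrt{\tau+h})$.
\end{lemma}
\begin{proof}
\emph{Step 1: A moment matrix for the annulus.}
Let $W:=W_{m,\tau}$, $W':=W_{\lfloor m/10\rfloor,\tau+2h}$, and $J_1:=\{j\in J:\rho(y_j,o)^2\le\tau-h/2\}$.
For $j\in J_1$ we have $v_j^2:=\tau-\rho(x_j,o)^2\ge h/3$ and thus $v_j^2+2h\le7v_j^2$.
By \eqref{eq:cheb}, Lemma~\ref{lem:refine} applies to these indices, and
\begin{equation}\label{eq:ratio}
 W'(x_j)/W(x_j)\le2\e^{(0.3-0.5)mv_j/N}\le2\e^{-c\sqrt h}.
\end{equation}
Let $n_2:=n_1+2m$ and define an operator $H$ on $\Pi_{n_2}$ by
\begin{equation*}
 \langle Hp,q\rangle:=\Lambda(W'Bpq)-\sum_{j\in J_1}\tilde f_j\,(W'Bpq)(\tilde y_j).
\end{equation*}
The degrees are at most $n+38m\le N$, so $H$ can be computed from the data.

We estimate the contributions to this expression for $\|p\|=\|q\|=1$.
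The noise contributes at most $\eta\e^R\le1$.
The atoms outside $U(o,\sqrt{\tau+2h})$ contribute at most $C\kappa^2R^2$ by \eqref{eq:window}.
An index $j\in J_1$ contributes at most $CR^7W'(x_j)/W(x_j)$ by Lemma~\ref{lem:refine}, \eqref{eq:bernstein}, and \eqref{eq:loglip}.
These terms sum to at most one by \eqref{eq:ratio}.
All remaining atoms form a subset $S'$ of the set $S$ in Lemma~\ref{lem:annulus}.
With $\alpha_j:=\hat f_j(W'B)(x_j)$ we obtain
\begin{equation}\label{eq:factor}
 \Bigl|\langle Hp,q\rangle-\sum_{x_j\in S'}\alpha_jp(x_j)q(x_j)\Bigr|\le R^3\|p\|\|q\|.
\end{equation}

\emph{Step 2: A test that finds the new atoms.}
Let $k_y\in\Pi_{n_2}$ represent evaluation at $y$, so that $\|k_x-k_y\|\le C\rho(x,y)$.
Take $R^{O(1)}$ points of $U(o,2R)$ that are $\delta^4$-dense in this ball, and accept such a point $y$ if
\begin{equation*}
 \min_{p\in\Pi_{n_2}}\ \|Hp-k_y\|^2+R^6\|p\|^2\le\delta^6 .
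\end{equation*}
Suppose that $j\notin J$ and $\rho(x_j,o)^2\le\tau+h$.
Then $x_j\in S'$, and $|\alpha_j|\ge\e^{c\sqrt h}/(4\kappa)$ by \eqref{eq:cheb}.
The polynomial $p=L_{x_j}\Phi_{m,x_j}/\alpha_j$ satisfies $\|p\|\le C\kappa R\e^{-c\sqrt h}$, and $\|Hp-k_{x_j}\|\le R^3\|p\|$ by \eqref{eq:factor}.
Hence the test point closest to $x_j$ is accepted.

\emph{Step 3: The test finds nothing else.}
If $y$ is accepted, then \eqref{eq:factor} implies $|q(y)|\le2\delta^3\|q\|$ for all $q\in\Pi_{n_2}$ that vanish on $S$.
Suppose that $\rho(y,x)>\delta$ for all $x\in S$.
Then
\begin{equation*}
 q:=B\cdot\Bigl(1-\rho(\cdot,y)^2\sum_{x\in S}\frac{L_x}{\rho(x,y)^2}\Bigr)\in\Pi_{n_2}
\end{equation*}
vanishes on $S$ and satisfies $q(y)\ge1/2$.
Since $\|B\rho(\cdot,y)^2\|\le CR^3$ and $|S|\le CR^{2.02}$, we have $\|q\|\le CR^{6.02}\delta^{-2}$.
This gives $1/2\le CR^{6.02}\delta$, a contradiction.

So every accepted point is within $\delta$ of an atom.
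We go through the accepted points and add one to the partial solution whenever it is farther than $2\delta$ from all points already present.
Distinct atoms are more than $4\delta$ apart, and the claim follows.
\end{proof}

The polynomial in Step 3 is a quantitative form of the observation in \cite{KMO} that a set which can be interpolated in some degree is cut out in the next degree.

\subsection{Reconstruction on the sphere and on the torus}

\begin{thm}\label{thm:main}
Let $X$ be $\S^2$ or $\T^2$ and $0<\varepsilon<1/3$.
There are a constant $C(\varepsilon)$ and a deterministic algorithm with the following properties.
Let
\begin{equation*}
 \kappa\ge2,\qquad K:=\kappa^{C(\varepsilon)},\qquad N\ge K,\qquad0<\eta\le\e^{-K},
\end{equation*}
and a linear functional $\Lambda$ on $\Pi_N$ be given.
\begin{enumerate}
\item[(i)] With $\e^K(N+\log\frac1\eta)^{O(1)}$ operations, the algorithm computes a list of at most $\e^K$ Dirac ensembles.
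For every $\kappa$-regular $\mu=\sum_{j=1}^M\hat f_j\delta_{x_j}$ that fits $\Lambda$ up to $\eta$, the list has a member $\sum_{j=1}^M\tilde f_j\delta_{y_j}$ with
\begin{equation}\label{eq:error}
 N|y_j-x_j|+|\tilde f_j-\hat f_j|\le K\eta,\qquad j=1,\dots,M.
\end{equation}
\item[(ii)] If one such $\mu$ has no atom in some ball $U(z,K)$, whose location need not be known, then the list has a single member and $(N+\log\frac1\eta)^{O(1)}$ operations suffice.
\end{enumerate}
\end{thm}
\begin{proof}
Let $K:=R^6$, so that \eqref{eq:scales} holds.
A \emph{seed} at $o$ is a partial solution that covers $U(o,R/2)$.
We first show that a seed suffices for the reconstruction.

Applying Lemma~\ref{lem:step} at most $R^2$ times extends a seed at $o$ to a partial solution that covers $U(o,R)$.
This is again a seed at every center $o'$ with $\rho(o,o')\le R/2$.
Fix a $1$-dense set $\mathcal N\subset X$ of $O(N^2)$ points.
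Since $X$ is connected, we can visit its points in such an order that each one is within $R/2$ of an earlier center.
Afterwards the partial solution covers $X$.

Now apply Lemma~\ref{lem:single} to every $j$, with $W=1$ and center $y_j$.
If $d\le\delta$ is the largest current error, then $E=\eta+d^2$, and the next errors are at most $R^4(\eta+d^2)\le R^4\eta+d/2\le\delta$.
After $O(\log\frac1\eta)$ sweeps we have $d\le3R^4\eta$.
A last application gives $\tilde f_j:=s_0$ with $|\tilde f_j-\hat f_j|\le CR^5\eta$.
This proves \eqref{eq:error}.
Each of the steps tolerates the noise level $\e^{-R}$ and restores the accuracy $\delta$, so errors do not accumulate.

For (i), fix $o$ and a $\delta$-dense set of $O(R^{22})$ points in $U(o,R/2)$.
By Lemma~\ref{lem:basic}(i), every $\kappa$-regular measure has a seed among the subsets with at most $R^3$ elements.
There are at most $\e^{R^4}$ such subsets, and we run the above procedure on each of them.
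A run is abandoned if it meets an undefined operation.
Every step adds at most $R^{O(1)}$ points, so the bound on the running time also holds for wrong guesses.

For (ii), the algorithm begins by searching for $o\in\mathcal N$ with
\begin{equation}\label{eq:void}
 |\Lambda(Bp)|\le\|p\|/R\qquad\text{for all }p\in\Pi_{n+2m},
\end{equation}
where $B$ is the window at $o$.
The noise changes the left hand side by at most $\eta\|B\|\|p\|\le CR\eta\|p\|$.
If $U(z,K)$ contains no atom and $\rho(o,z)\le1$, then $\sum_lB(x_l)\le C\kappa^2R^4K^{-2}$, and \eqref{eq:void} holds.

Conversely, suppose that a $\kappa$-regular measure fits the data and has an atom $x_j\in U(o,R)$.
A fundamental polynomial with value one at $x_j$, multiplied by $\Phi_{m,x_j}$, satisfies $\|p\|\le C\kappa$ and $|\int Bp\,\dd\mu|\ge1/(2\kappa)$, and thus violates \eqref{eq:void}.
Hence, whenever \eqref{eq:void} holds, the empty family is a seed at $o$ for all measures in question, and one run suffices.
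\end{proof}

The theorem also restricts the structure of the set of solutions.

\begin{corollary}\label{cor:unique}
Let $K$ and $N$ be as in Theorem~\ref{thm:main}, let $\mu$ be $\kappa$-regular, and let $\mathcal M$ be the set of all $\kappa$-regular measures with the same moments up to degree $N$.
\begin{enumerate}
\item[(i)] The set $\mathcal M$ has at most $\e^K$ elements.
Two of them that agree on some ball $U(z,K)$ are equal.
\item[(ii)] If some ball $U(z,K)$ contains no atom of $\mu$, then $\mathcal M=\{\mu\}$.
\item[(iii)] For every fixed support, $\mathcal M=\{\mu\}$ for almost all choices of the coefficients.
\end{enumerate}
\end{corollary}
\begin{proof}
With exact data, the run from a given seed approximates every element of $\mathcal M$ that has this seed, and $\eta$ can be taken arbitrarily small.
So each seed belongs to at most one element of $\mathcal M$, which proves (i) and (ii).

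Part (iii) is the usual tangent space argument, cf.~\cite{COV}.
The set of coefficient vectors for which there is some $\mu'\in\mathcal M\setminus\{\mu\}$ is semialgebraic.
Suppose that it has positive measure.
By semialgebraic selection \cite{BCR}, there is an open subset on which $\mu'$ can be chosen with a fixed number of atoms and depending smoothly on the coefficients.
Let $\Omega'$ be its support.
Differentiating the moment equations with respect to $\hat f_j$ shows that every $p\in\Pi_N$ with double zeros on $\Omega'$ vanishes at $x_j$.
If $x_j\notin\Omega'$, this fails for $p=1-|\cdot-x_j|^2P$, where $P\in\Pi_n$ interpolates values and gradients of $|\cdot-x_j|^{-2}$ on $\Omega'$.
Hence $\Omega\subset\Omega'$, and interpolation on $\Omega'$ gives the contradiction $\mu=\mu'$.
\end{proof}

\begin{remark}
A real ternary form $\sum_j\hat f_j\langle x_j,\cdot\rangle^N$ with $x_j\in\S^2$ determines all moments up to degree $N$ of the measure $\sum_j\hat f_j(\delta_{x_j}+(-1)^N\delta_{-x_j})$.
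Theorem~\ref{thm:main} therefore finds every Waring decomposition for which this measure is $\kappa$-regular.
In contrast to simultaneous diagonalization, see e.g.~\cite[Sect.~2.1]{SLK}, it does not require the points to be independent in degree $N/2$.
\end{remark}

\subsection{Sharpness}

Regularity forces $3M\le D_n$.
On the other hand, a moment matrix with rows in $\Pi_k$ and columns in $\Pi_{N-k}$ has rank at most $D_{\lfloor N/2\rfloor}=(\frac14+o(1))D_N$.
We show that the range between these two bounds is reached with bounded condition number.
The argument adapts the use of Fekete points in \cite{MO}.

\begin{proposition}\label{prop:dense}
There is $\kappa=\kappa(\varepsilon)$ such that, for all large $N$ and all $M\le(\frac13-\varepsilon)D_N$, the space $X$ contains a $\kappa$-regular set of $M$ points.
\end{proposition}
\begin{proof}
For a finite set $Z$ and $x\in X$, let $\mathcal J(x,Z)$ be the map $p\mapsto(p(x),\nabla p(x))$ on the subspace of $\Pi_n$ with double zeros on $Z$.
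Its three singular values are at most $C$.
We claim that for $|Z|<M$ there is a point $x$ at which they are at least $c$.

The polynomials in $\Pi_{n-2m-1}$ with double zeros on $Z$ form a space of dimension at least $D_{n-2m-1}-3M\ge\varepsilon N^2/2$.
This dimension is the mean of the diagonal of its reproducing kernel in $L^2(\sigma)$.
Hence there are a point $x$ and an element $p$ of this space with $p(x)=1$ and $\|p\|\le C$.
Let $v_1,v_2$ be an orthonormal basis of the tangent plane at $x$.
The polynomials $p$ and $N\langle\cdot-x,v_i\rangle\Phi_{m,x}\,p$, $i=1,2$, have norm at most $C$.
Their values and gradients at $x$ form a triangular matrix with unit diagonal and bounded entries, which proves the claim.

Now choose $\Omega$ such that the Gram determinant of the $3M$ functionals $p(x_j)$, $\nabla p(x_j)$ on $\Pi_n$ is maximal.
The maximum is positive by the claim and induction.
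For each $j$, it is the product of the Gram determinant for $Z=\Omega\setminus\{x_j\}$ and the squared singular values of $\mathcal J(x_j,Z)$.
By maximality, the product of these singular values is at least $c$, and so each of them is at least $c$.
This provides fundamental polynomials of norm at most $C$.
\end{proof}

Definition~\ref{def:regular} makes sense on every torus $\T^d$.
For $d=1$ it forces $M\le n$, and the moments determine a regular measure by Prony's classical argument.
The next result shows that the cases $d=1$, $d=2$, and $d=3$ are all different.

\begin{thm}\label{thm:sharp}
There are $\varepsilon>0$ and $\kappa$ such that the following holds for all large even $Q$ and $N=3Q-1$.
\begin{enumerate}
\item[(i)] On $\T^2$, there are two distinct positive $\kappa$-regular measures with the same number of atoms and the same moments up to degree $N$.
\item[(ii)] On $\T^3$, there are $2^Q$ such measures.
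\end{enumerate}
\end{thm}
\begin{proof}
\emph{Step 1: Two measures with equal moments.}
Write the angles on $\T^2$ as $(t+s,t)$.
Then $\Pi_N$ corresponds to the characters $\e^{\ii(ut+vs)}$ with $|v|\le N$ and $|u-v|\le N$.
For $l=0,\dots,Q-1$, let $z_l^\pm=\pm1$ if $l$ is even and $z_l^\pm=\pm1+\ii$ if $l$ is odd.
Let $\mu^\pm$ have the coefficient $|z_l^\pm|/2$ at each of the $5Q$ points with
\begin{equation*}
 s=2\pi l/Q,\qquad\e^{5\ii Qt}=z_l^\pm/|z_l^\pm|.
\end{equation*}
The moments in question vanish unless $u\in\{0,\pm5Q\}$.
For $u=0$ they only depend on $|z_l^+|=|z_l^-|$.
For $u=5Q$ we have $2Q<v<3Q$, and they differ by $5Q\sum_l\e^{2\pi\ii vl/Q}=0$.
The case $u=-5Q$ follows by conjugation.

\emph{Step 2: A rank condition.}
In the coordinates $(Qt,Qs)$, the support of either measure lifts to a set $\{a_0,a_1\}+\Gamma\subset\R^2$ that does not depend on $Q$.
Here $\Gamma=\frac{2\pi}5\Z\times4\pi\Z$, $a_l=(\varphi_l/5,2\pi l)$, and $\varphi_l=\arg z_l^\pm$.
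Let $\Gamma^*=5\Z\times\frac12\Z$ and $P=\{(u,v):|v|<3,\ |u-v|<3\}$.
We claim that, for every $\xi\in\R^2$, the exponentials with frequencies in $(\xi+\Gamma^*)\cap P$ interpolate arbitrary values and gradients at $a_0$ and $a_1$.
Equivalently, the equations
\begin{equation*}
 \sum_{l=0,1}\e^{\ii(u\varphi_l/5+2\pi lv)}(\alpha_l+\beta_lu+\gamma_lv)=0,\qquad(u,v)\in(\xi+\Gamma^*)\cap P,
\end{equation*}
have only the trivial solution.

For fixed $u$, the variable $v$ runs in steps of $1/2$ through an open interval of length $6-|u|$, and $\e^{2\pi\ii v}$ alternates in sign.
Some admissible $u$ satisfies $|u|\le5/2$.
Four consecutive values of $v$ then give $\gamma_l=0$ and $\alpha_l+\beta_lu=0$ for $l=0,1$.
If this $u$ is not zero, there is a second admissible $u'$ with $|u'|<5$.
Two consecutive values of $v$ give $\alpha_l+\beta_lu'=0$, and all unknowns vanish.
If $u=0$, then $\alpha_l=0$, and there are admissible frequencies $(5,v)$ and $(-5,v-5)$.
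The two resulting equations for $\beta_0,\beta_1$ have a determinant that is a nonzero multiple of $\sin(\varphi_1-\varphi_0)\ne0$.
This proves the claim.

\emph{Step 3: Regularity.}
Prescribe values and gradients at $a_0$ and $a_1$.
Near each $\xi$, six of the frequencies solve the interpolation problem with coefficients that are smooth in $\xi$.
A partition of unity on $\R^2/\Gamma^*$ yields a smooth function $g$ with compact support in $P$ such that $\sum_{\omega\in\xi+\Gamma^*}g(\omega)\e^{\ii\langle\omega,\cdot\rangle}$ is a solution for every $\xi$.
Translation by $a\in\Gamma$ multiplies this solution by $\e^{\ii\langle\xi,a\rangle}$.
Its mean over $\xi$ is therefore a Schwartz function with the prescribed data at $a_0,a_1$ and with double zeros at all other points of $\{a_0,a_1\}+\Gamma$.

We take real parts and periodize with respect to $2\pi Q\Z^2\subset\Gamma$.
Since $g$ can be chosen linearly in the data, this gives uniformly bounded fundamental polynomials of degree at most $3\lambda Q$, with $\lambda<1$ independent of $Q$.
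Part (i) follows for every $\varepsilon<\min\{1-\lambda,1/3\}$.

\emph{Step 4: Dimension three.}
On each of the $Q$ planes $\theta_3=2\pi j/Q$ in $\T^3$, place either $\mu^+$ or $\mu^-$.
All $2^Q$ choices have the same moments.
The Fej\'er kernel $F(\theta)=(\sin(Q\theta/2)/(Q\sin(\theta/2)))^2$ has double zeros at $2\pi j/Q$ for $0<j<Q$.
Multiplying the polynomials from Step 3 by translates of $F(\theta_3)$ and of $F(\theta_3)\sin Q\theta_3$ gives uniformly bounded fundamental polynomials, whose degree in $\theta_3$ is at most $2Q-1\le n$.
\end{proof}

\section{Summary}

On the two-dimensional sphere and torus, local well-posedness in degree $(1-\varepsilon)N$ implies global and stable reconstruction from the moments of degree $N$.
For fixed condition number, this takes polynomial time and leaves a bounded number of candidates.
The interpolation condition behind Prony's method is only needed on thin annuli, where it holds automatically, and the number of atoms can approach the bound given by counting unknowns.

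The constants are far from practical.
The length of the list and the required accuracy are exponential in a power of $\kappa$, and $\kappa$ may not exceed a small power of $N$, which excludes very close pairs of parameters.
We do not know whether the power of $\kappa$ can be replaced by a power of $\log\kappa$.
The examples in Theorem~\ref{thm:sharp} are on tori, and we have not constructed analogues on spheres.

\end{document}
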